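# Independence Property and Pairwise Variant of the Robust Kernel Cross-Covariance Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

With characteristic kernels, the kernel cross-covariance operator (kernel CCO) is zero exactly when the two variables are independent. Alam, Fukumizu and Wang made this operator robust by M-estimation and based a robust kernel canonical correlation analysis (kernel CCA) on it. We ask whether the robust operator still characterizes independence. First, we show that it fails in both directions. With Gaussian kernels and the median-tuned Huber loss, it is nonzero for every independent pair having densities with connected supports, and it is zero for some dependent pairs. Second, we prove that the characterization is restored when centered features are replaced by differences of features. This holds for every robust loss with positive weights and every joint distribution, with no assumption on moments, densities or entropy. The proof reads the estimating equation as the stationarity condition of a Boltzmann equation. It applies to any symmetric pair weight in $L\log L$, and the power of the logarithm cannot be lowered. Finally, for bounded kernels and weights bounded below, we show that the sum of the squared canonical correlations of the new operator is equivalent, as the regularization vanishes, to the mean square contingency. The constants depend only on the lower bound for the weights.

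**Keywords:** Robustness, Independence, Kernel cross-covariance operator, Kernel CCA, H-theorem.

## 1. Introduction

Many measures of dependence are functions of the kernel CCO. Examples are the kernel canonical correlation [2], the Hilbert–Schmidt independence criterion (HSIC) [3], its normalized version [4], and distance covariance [5, 6]. They are useful because, for rich enough kernels, the operator vanishes if and only if the variables are independent.

Building on the robust kernel mean element (robust kernel ME) of Kim and Scott [7], Alam, Fukumizu and Wang [1] defined a robust kernel CCO. They center each feature at its robust kernel ME and take an M-estimate of the tensor product of the centered features. They use it for a robust kernel CCA and suggest it for other methods based on the kernel CCO. To our knowledge, it has not been asked whether this operator, or any non-quadratic M-estimator of its kind, vanishes exactly under independence.

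One direction has been studied for scatter matrices. Robust scatter matrices need not be diagonal under independence [8]. They become diagonal when computed from pairwise differences [9, 10], and Huber weights on pairwise differences are also used for heavy-tailed covariance estimation [11]. The converse direction is false for matrices, even for the covariance matrix. Robust measures that do have the converse property are usually built by transforming each variable separately [12, 13] or from ranks [14, 15, 16]. Leyder, Raymaekers and Rousseeuw [13, Section 4] choose transformations on the ground that putting a robust covariance into distance covariance would lose the implication from zero to independence.

The difficulty is that the weights of an M-estimator involve both variables at once. The operator is then no longer the embedding of the joint law minus the product of its marginals, so the usual injectivity argument does not apply. We use Boltzmann's H-theorem instead. On finite spaces the relevant form is known from quadratic dynamical systems and recombination [17], [18, Proposition 2.3]. On general spaces, Basile and Benedetto [19] prove an H-theorem assuming finite relative entropy and a collision kernel with bounded density. Neither assumption is available here. What is new in our use of the H-theorem is the link to M-estimation, the proof that the necessary entropy is automatically finite, and the sharp condition on the weights.

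We make four contributions. First, we show that the operator of [1] fails in both directions, and that for Gaussian kernels no choice of a common loss repairs it unless all weights are equal (Theorems 3.1 and 3.2). Second, we prove that the kernel CCO characterizes independence under any positive symmetric reweighting of pairs, subject to a sharp integrability condition (Theorems 4.1 and 4.2). Third, we deduce the characterization for a **pairwise robust kernel CCO**, including redescending losses under a connectedness condition (Theorem 4.3). Finally, we prove a quantitative version for the associated kernel CCA (Theorem 5.1).

Section 2 reviews the operators. Sections 3 and 4 treat the centered and the pairwise operator, and Section 5 treats kernel CCA. Section 6 gives examples and Section 7 concludes. The proofs are in Appendix A.

## 2. Standard and robust kernel (cross-) covariance operator

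### 2.1. Kernels and the standard operator

Let $\mathcal X,\mathcal Y$ be Polish spaces with continuous positive definite kernels $k_X,k_Y$ and reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_X,\mathcal H_Y$. We write $\Phi$ for both feature maps. Let $(X,Y)$ have law $P$ with marginals $\mu,\nu$, and let $(X',Y')$ be an independent copy.

We call a kernel **separating** if zero is the only finite signed measure that annihilates the constants and all bounded functions in its RKHS. A bounded kernel is separating exactly when it is characteristic, as the Gaussian and Laplacian kernels are. The unbounded distance kernel $\frac12(|x|+|x'|-|x-x'|)$ on $\mathbb R^d$ is also separating. Indeed, by its Fourier representation, its RKHS contains $f-f(0)$ for every Schwartz function $f$. *Throughout, both kernels are separating.*

Put $D_X=(\Phi(X)-\Phi(X'))/\sqrt2$ and $D_Y=(\Phi(Y)-\Phi(Y'))/\sqrt2$. When second moments exist, the standard kernel CCO has two expressions,
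$$
\Sigma_{XY}=E[(\Phi(X)-E\Phi(X))\otimes(\Phi(Y)-E\Phi(Y))]=E[D_X\otimes D_Y]. \tag{1}
$$
Tensors carry the Hilbert–Schmidt norm.

### 2.2. Robust loss functions

A **robust loss** is a function $\zeta(t)=\int_0^t u\varphi(u)\,du$ whose weight function $\varphi$ is continuous and satisfies
$$
0\le\varphi\le1,\qquad \varphi(0)>0,\qquad b:=\sup_t t\varphi(t)<\infty .
$$
Up to scale, this includes the three robust losses in [1]. Huber's loss has $\varphi(t)=\min(1,c/t)$. Tukey's has $\varphi(t)=(1-t^2/c^2)_+^2$. Hampel's agrees with Huber's up to its second knot, and we write $c$ for its first knot.

For a random element $Z$ of a separable Hilbert space, define
$$
J_Z(\Sigma)=E[\zeta(\|Z-\Sigma\|)-\zeta(\|Z\|)],\qquad S_Z(\Sigma)=E[\varphi(\|Z-\Sigma\|)(Z-\Sigma)].
$$
Both exist without moment assumptions, and $S_Z=-\nabla J_Z$. Every minimizer of $J_Z$ solves $S_Z(\Sigma)=0$, and the converse holds for convex $\zeta$. We say that the M-functional of $Z$ **vanishes** if $S_Z(0)=0$.

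### 2.3. Robust kernel mean element and centered operator

A robust kernel ME is a solution $m_X$ of $S_{\Phi(X)}(m_X)=0$ with nonzero total weight. Thus
$$
m_X=\int\Phi(x)a_X(x)\,d\mu(x),\qquad a_X=\frac{\varphi(r)}{\int\varphi(r)\,d\mu},\qquad r(x)=\|\Phi(x)-m_X\|. \tag{2}
$$
Define $m_Y$, $a_Y$ and $s(y)=\|\Phi(y)-m_Y\|$ in the same way.

The population version $\Sigma_{RXY}$ of the operator in [1] is the M-functional of
$$
\tilde Z=(\Phi(X)-m_X)\otimes(\Phi(Y)-m_Y),\qquad \|\tilde Z\|=r(X)s(Y).
$$
We call it the **centered robust kernel CCO**. The three M-estimation steps may use different tuning constants. The experiments in [1] use Huber's loss with $c$ equal to the median error. At the candidate solution $0$, this is a median of $\|\tilde Z\|$.

For $\kappa>0$, the robust kernel canonical correlation of [1] is the operator norm
$$
\rho_R=\|(\Sigma_{RXX}+\kappa I)^{-1/2}\,\Sigma_{RXY}\,(\Sigma_{RYY}+\kappa I)^{-1/2}\|_{\rm op}.
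$$
It is zero exactly when $\Sigma_{RXY}=0$.

## 3. Independence and the centered robust kernel cross-covariance operator

### 3.1. A necessary condition on the loss

Vanishing at a single independent pair already constrains the loss, however the centers are chosen.

**Theorem 3.1.** *Let $X,Y$ be independent with connected supports. Let $m_X\in\mathcal H_X$ and $m_Y\in\mathcal H_Y$ be any centers for which $r$ and $s$ are nonconstant on the supports. Let $\mathcal I$ be the interior of the interval $\{r(x)s(y):x\in\operatorname{supp}\mu,\ y\in\operatorname{supp}\nu\}$. If $S_{\tilde Z}(0)=0$, then $\psi(u)=\varphi(e^u)$ satisfies*
$$
\psi''+A_1\psi'+A_0\psi=0\quad\text{on }\log\mathcal I \tag{3}
$$
*for some constants $A_0,A_1$. In particular, $\varphi$ is real analytic on $\mathcal I$.*

Thus the loss can have no knot inside the range of the errors. Median tuning puts a knot there.

### 3.2. Gaussian kernels

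**Theorem 3.2.** *Let both kernels be Gaussian on Euclidean spaces, with any bandwidths. Let $\mu,\nu$ have Lebesgue densities and connected supports, and let $m_X,m_Y$ be robust kernel MEs.*

*(a) Let $X,Y$ be independent. Use the Huber, Hampel or Tukey loss with $0<\Pr(\|\tilde Z\|\le c)<1$, for example with $c$ a median of $\|\tilde Z\|$. Then the centered robust kernel CCO does not vanish.*

*(b) Use Huber's loss in all three steps, with any constants in the two centering steps. Suppose that, on the product of the supports,*
$$
\sup rs\le\tfrac32\inf rs. \tag{4}
$$
*Then there is a dependent law with marginals $\mu,\nu$ at which the centered robust kernel CCO vanishes, with $c$ a median of $\|\tilde Z\|$ under that law.*

*(c) Use one fixed robust loss in all three steps, and take minimizers as centers. Suppose that the centered robust kernel CCO vanishes for independent $X\sim N(0,I/n)$ and $Y\sim N(0,I/n)$, for every $n$. Then $\varphi$ is constant on $[0,2]$.*

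By (a), two independent normal variables have $\rho_R>0$ in the population. The interval $[0,2]$ in (c) contains all values of $r$, $s$ and $rs$, so such a loss down-weights nothing. Section 6.2 gives marginals satisfying (4).

## 4. Pairwise robust kernel cross-covariance operator

We now apply M-estimation to the second expression in (1), following the symmetrization idea of [9, 10]. From here on,
$$
Z=D_X\otimes D_Y,
$$
and the **pairwise robust kernel CCO** is the M-functional of $Z$. Under independence, $Z$ and $-Z$ have the same law, so it vanishes. The problem is the converse.

### 4.1. Symmetric weights

Write $\Delta f=f(X)-f(X')$ and $\Delta g=g(Y)-g(Y')$. A **symmetric weight** is a Borel function $W(x,y,x',y')\ge0$ that is unchanged by the exchange $x\leftrightarrow x'$ and also by the exchange
$$
\tau:(x,y,x',y')\mapsto(x,y',x',y).
$$
It may depend on $P$, and it need not factorize or be positive definite. Inside expectations, $W$ is evaluated at $(X,Y,X',Y')$.

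**Theorem 4.1.** *Let $P$ be arbitrary, and let $W$ be a symmetric weight with $E[W\log^+W]<\infty$. The following are equivalent.*

*(i) $E[W\,\Delta f\,\Delta g]=0$ for all bounded $f\in\mathcal H_X$ and $g\in\mathcal H_Y$.*

*(ii) The restriction of $P\otimes P$ to $\{W>0\}$ is invariant under $\tau$.*

*If $W>0$ whenever $x\ne x'$ and $y\ne y'$, both are equivalent to the independence of $X$ and $Y$.*

To interpret this, let particles $(x,y)$ and $(x',y')$ exchange their second coordinates at rate $W$. Condition (i) says that $P$ is stationary for the resulting Boltzmann equation, and (ii) is detailed balance. The theorem allows $P$ to be singular or to have infinite mutual information.

Integrability of $W$ alone is not enough.

**Theorem 4.2.** *There are a countable set $\mathcal X$, a three-point set $\mathcal Y$, a dependent law $P$ and a strictly positive symmetric weight $W$ such that*
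$$
E[W(1+\log^+W)^\gamma]<\infty\quad\text{for every }\gamma<1,
$$
*and $E[W\,\Delta f\,\Delta g]=0$ for all bounded functions $f,g$.*

### 4.2. Characterization of independence by robust losses

The weight $\varphi(\|Z\|)=\varphi(\|D_X\|\|D_Y\|)$ is symmetric and bounded, so Theorem 4.1 applies to it under every law.

**Theorem 4.3.** *Assume one of the following:*

*(a) $\varphi>0$ everywhere, as for Huber's loss;*

*(b) $k_Y$ is bounded and $\operatorname{supp}\mu$ is connected, with any robust loss.*

*Then $S_Z(0)=0$ if and only if $X$ and $Y$ are independent.*

*If $\zeta$ is convex, then (a) holds and $J_Z$ has a minimizer. Under independence the only minimizer is $0$. Under dependence every minimizer is nonzero.*

The tuning constant may be any positive function of $P$. Part (b) covers the Hampel and Tukey losses, even when they discard almost all pairs. Its connectedness condition cannot be dropped. If $X=Y$ takes two values and the nonzero value of $\|Z\|$ is beyond the rejection point, then $S_Z(0)=0$.

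### 4.3. Computation and robustness measures

Given $n$ independent observations, let $Z_{ij}$ be the value of $Z$ at observations $i,j$, and let $W_{ij}=\varphi(\|Z_{ij}\|)$. Define the graph Laplacian $\mathbf L=\sum_{i<j}W_{ij}(e_i-e_j)(e_i-e_j)^T$. The unbiased estimate of $S_Z(0)$ and its norm are
$$
\hat S=\frac{\sum_{i\ne j}W_{ij}Z_{ij}}{n(n-1)}=\frac{\sum_{i,j}\mathbf L_{ij}\,\Phi(X_i)\otimes\Phi(Y_j)}{n(n-1)},\qquad
\|\hat S\|^2=\frac{\operatorname{tr}(\mathbf K_X\mathbf L\mathbf K_Y\mathbf L)}{n^2(n-1)^2},
$$
where $\mathbf K_X,\mathbf K_Y$ are the Gram matrices. This is the HSIC statistic with the centering matrix replaced by $\mathbf L/n$.

The next statement follows by standard arguments; compare [22] for (a) and [23] for (b).

**Proposition 4.1.** *Fix a robust loss.*

*(a) If $\zeta$ is convex and $\epsilon<1-1/\sqrt2$, then the minimizers of $J_Z$ under $(1-\epsilon)P+\epsilon P_1$ are bounded uniformly over all laws $P_1$.*

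*(b) Suppose that at most $\epsilon n$ observations are replaced arbitrarily. The test that rejects independence when*
$$
\|\hat S\|>4b\epsilon+b\,\frac{\sqrt2+\sqrt{8\log(1/\alpha)}}{\sqrt n}
$$
*has level at most $\alpha$. Its power tends to one if $\|S_Z(0)\|>8b\epsilon$.*

By Theorem 4.3, the Huber test therefore detects each dependent law once $\epsilon$ is small enough. With distance kernels we obtain an M-estimated distance covariance that characterizes independence in every dimension, needs no moments, and has explosion breakdown point at least $1-1/\sqrt2$. The usual distance covariance has breakdown point zero [13].

## 5. Pairwise robust kernel canonical correlation analysis

Let the kernels be bounded and put $W=\varphi(\|Z\|)$. We use this one weight for all three operators:
$$
\Sigma^W_{XX}=E[WD_X\otimes D_X],\qquad \Sigma^W_{XY}=E[WD_X\otimes D_Y],\qquad \Sigma^W_{YY}=E[WD_Y\otimes D_Y].
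$$
Sharing weights was suggested in [1] to save computation. The **pairwise robust kernel canonical correlations** $\rho_1(\kappa)\ge\rho_2(\kappa)\ge\cdots$ are the singular values of
$$
V_\kappa=(\Sigma^W_{XX}+\kappa I)^{-1/2}\,\Sigma^W_{XY}\,(\Sigma^W_{YY}+\kappa I)^{-1/2}.
$$
They lie in $[0,1]$ by the Cauchy–Schwarz inequality. Since $\Sigma^W_{XY}=S_Z(0)$, under either hypothesis of Theorem 4.3 they all vanish exactly under independence.

Let $\chi^2=\int(p-1)^2\,d(\mu\otimes\nu)$ be the mean square contingency, where $p=dP/d(\mu\otimes\nu)$. Put $\chi=\infty$ if $p$ does not exist. For standard kernel CCA, Fukumizu et al. [4] identified the Hilbert–Schmidt norm of the normalized operator with $\chi$. This survives reweighting, up to constants.

**Theorem 5.1.** *If $W\ge\theta>0$ everywhere, then for every law $P$,*
$$
\frac{\theta^5}{14}\,\chi\ \le\ \lim_{\kappa\downarrow0}\Big(\sum_j\rho_j(\kappa)^2\Big)^{1/2}\ \le\ \frac4\theta\,\chi .
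$$

For Gaussian or Laplacian kernels $\|Z\|\le1$, so Huber's loss allows $\theta=\min(1,c)$ for every dimension and bandwidth.

## 6. Examples

### 6.1. Independent variables with robust correlation above one

Let $X,Y$ be independent, each equal to $0$ with probability $2/3$ and to $4$ with probability $1/3$. Use the linear kernel, which is separating on $\{0,4\}$, and Huber's loss with $c=1/10$ in every step.

Each estimating equation says that the residuals, clipped to $[-c,c]$, have mean zero. The solutions are
$$
m_X=m_Y=\tfrac1{20},\qquad \Sigma_{RXX}=\Sigma_{RYY}=\tfrac{21}{400},\qquad \Sigma_{RXY}=-\tfrac{29}{400}.
$$
In units of $1/400$, the clipped residuals in the first two problems are $-20,40$, with probabilities $\frac23,\frac13$. In the last they are $30,-40,40$, with probabilities $\frac49,\frac49,\frac19$. Each solution is unique because one residual is unclipped. Hence
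$$
\rho_R=\frac{29}{21+400\kappa}>1\qquad\text{for }\kappa<1/50,
$$
whereas the pairwise correlation is $0$.

### 6.2. Dependence missed by the centered operator

Let $\mu=\nu$ be uniform on the shell $\{1\le|x|\le1+\delta\}$ in $\mathbb R^d$, $d\ge2$, with Gaussian kernels. Huber's objective for $m_X$ is strictly convex, since $\Phi(X)$ gives no mass to any line. So $m_X$ is unique and $r$ is radial.

On the shell, $2r(x)\ge\|\Phi(x)-\Phi(-x)\|$ is bounded below. Along a radius, $|r(x)-r(x')|\le\|\Phi(x)-\Phi(x')\|=O(\delta)$. Therefore (4) holds for small $\delta$, uniformly in the tuning constants. Theorem 3.2(b) gives a dependent law at which the centered operator vanishes. By Theorem 4.3, the pairwise operator detects it.

### 6.3. Kendall's tau in feature space

For the absolute loss $\zeta(t)=t$, the analogue of $S_Z(0)$ is
$$
\mathcal T=E[Z/\|Z\|;\ Z\ne0].
$$
With linear kernels on the real line, this is Kendall's tau. With distance kernels, $\|\mathcal T\|^2=E[a(X_1,\dots,X_4)\,a(Y_1,\dots,Y_4)]$ for four independent observations, where
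$$
a(x_1,\dots,x_4)=\frac{|x_1-x_4|+|x_2-x_3|-|x_1-x_3|-|x_2-x_4|}{2\sqrt{|x_1-x_2|\,|x_3-x_4|}}\in[-1,1]
$$
and $0/0=0$. This coefficient has no tuning parameter and is invariant under similarities of either variable.

Apply Theorem 4.1 with $W=\|Z\|^{-1}1_{\{Z\ne0\}}$. If $E[W\log^+W]<\infty$, then $\mathcal T=0$ exactly under independence. The condition holds when $P,\mu,\nu$ have bounded Lebesgue densities, because local integrability of $|x|^{-3/4}$ then gives $EW^{3/2}<\infty$.

## 7. Concluding remarks and future research

The two expressions in (1) agree for the quadratic loss but behave differently under M-estimation. The centered expression loses both implications between independence and a zero operator. The pairwise expression keeps both.

Some questions remain. We do not know whether the integrability condition can be removed for the particular weight in Section 6.3; by Theorem 4.2, a proof would need more than symmetry and positivity. The power of $\theta$ in Theorem 5.1 has not been optimized. Proposition 4.1 concerns the operator, and we make no claim that the canonical correlations resist contamination uniformly as $\kappa\to0$.

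## Appendix A: Proofs

Let $\mathcal B_X$ be the space of bounded functions in $\mathcal H_X+\mathbb R$, and define $\mathcal B_Y$ likewise. We use two consequences of separation.

First, $\mathcal B_X$ is dense in $L^2(\mu)$, because $u\perp\mathcal B_X$ forces the measure $u\,d\mu$ to vanish.

Second, a finite signed measure $\sigma$ on $\mathcal X\times\mathcal Y$ that annihilates all products $f(x)g(y)$ with $f\in\mathcal B_X$, $g\in\mathcal B_Y$ is zero. Indeed, fixing $g$ gives $\int1_A(x)g(y)\,d\sigma=0$ for every Borel set $A$. Fixing $A$ then gives $\sigma(A\times C)=0$ for every Borel set $C$.

### A.1. Proof of Theorem 3.1

Let $T:L^2(\nu)\to L^2(\mu)$ be the integral operator with kernel $\varphi(r(x)s(y))$. Let $F_X$ be the closure in $L^2(\mu)$ of
$$
\{f-\langle f,m_X\rangle:\ f\in\mathcal H_X\text{ bounded}\},
$$
and define $F_Y$ likewise. Since $F_X+\mathbb R\supset\mathcal B_X$, the space $F_X$ has codimension at most one, and so does $F_Y$.

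Pairing $S_{\tilde Z}(0)=0$ with $f\otimes g$ and using independence gives $TF_Y\subset F_X^\perp$. Hence $T$ has rank at most two.

For $y\in\operatorname{supp}\nu$, the function $\varphi(r(\cdot)s(y))$ is the limit of $T1_B/\nu(B)$ as the ball $B$ shrinks to $y$. It therefore lies in the range of $T$. Continuous functions that agree $\mu$-a.e. agree on $\operatorname{supp}\mu$. Let $U,V$ be the logarithms of the interiors of the intervals $r(\operatorname{supp}\mu)$ and $s(\operatorname{supp}\nu)$. Then the functions $\psi(\cdot+v)$ on $U$, for $v\in V$, span a space $\mathcal E$ of dimension at most two.

The rest is the classical argument for the Levi-Civita functional equation [20]. Finite-dimensional function spaces are closed under pointwise limits. Thus, for $\eta\in C_c^\infty(V)$, the smooth function $\psi_\eta(u)=\int\psi(u+v)\eta(v)\,dv$ belongs to $\mathcal E$. These functions form a subspace and approximate every $\psi(\cdot+v)$, so they fill $\mathcal E$.

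Since $\psi_\eta'=-\psi_{\eta'}$, differentiation maps $\mathcal E$ into itself. By the Cayley–Hamilton theorem, one equation of the form (3) holds for all members of $\mathcal E$. Hence it holds for $\psi$ on $U+V=\log\mathcal I$. ∎

### A.2. Proof of Theorem 3.2

By (2), $m_X$ is a positive real analytic function that tends to zero at infinity, and $\|m_X\|\le1$. Moreover,
$$
r(x)^2=1+\|m_X\|^2-2m_X(x)\le2. \tag{5}
$$
The level sets of $r$ are therefore Lebesgue null, and the same holds for $s$. Under $\mu\otimes\nu$, the variables $r$, $s$ and $rs$ have no atoms. In particular, Theorem 3.1 applies.

**Part (a).** Since $rs$ has no atoms, it falls on each side of $c$ with positive probability. So $c\in\mathcal I$. None of the three weight functions is analytic at $c$, and Theorem 3.1 gives $S_{\tilde Z}(0)\ne0$.

**Part (b).** We work on the product of the supports. Fix $c\in[\inf rs,\sup rs]$, and let $h$ be the multiple of
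$$
a_X(x)a_Y(y)/\varphi(r(x)s(y))
$$
whose infimum is $1$. The logarithm of a Huber weight has slopes $0$ and $-1$ as a function of $\log t$. Thus $\log h$ is 1-Lipschitz in each of $\log r$ and $\log s$, and (4) gives $1\le h\le3/2$.

We seek a coupling whose density with respect to $\mu\otimes\nu$ is $p_c=h(x,y)(u(x)+v(y))$. Put
$$
\alpha(x)=\Big(\int h(x,y)\,d\nu(y)\Big)^{-1}\in[\tfrac23,1],\qquad Kv(x)=\alpha(x)\int h(x,y)v(y)\,d\nu(y),
$$
and define $\alpha',K'$ with the variables exchanged. The Markov operators $K,K'$ have densities at least $2/3$. They therefore multiply the oscillation, $\operatorname{osc}=\sup-\inf$, by at most $1/3$.

So $v\mapsto\alpha'-K'(\alpha-Kv)$ is a contraction on the bounded Borel functions modulo constants. Its fixed point gives
$$
u=\alpha-Kv,\qquad v=\alpha'-K'u+t
$$
for a constant $t$. These equations say that $\int p_c\,d\nu=1$ and $\int p_c\,d\mu=1+t/\alpha'$. Fubini's theorem forces $t=0$.

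The number $M=\max(\operatorname{osc}u,\operatorname{osc}v)$ satisfies $M\le\frac13+\frac13M$, so $M\le\frac12$. Hence
$$
u(x)+v(y)=\alpha(x)+v(y)-Kv(x)\ge\tfrac23-\tfrac12>0 .
$$
Thus $P_c=p_c\,(\mu\otimes\nu)$ is a law with marginals $\mu,\nu$, and it has the same robust kernel MEs. Under $P_c$, the operator $S_{\tilde Z}(0)$ is a multiple of
$$
\iint(u(x)+v(y))\;a_X(x)(\Phi(x)-m_X)\otimes a_Y(y)(\Phi(y)-m_Y)\,d\mu\,d\nu ,
$$
which is zero by (2).

The function $h$ depends continuously on $c$ in the supremum norm. The contraction is uniform, so $p_c$ does too. Since $rs$ has no atoms, $c\mapsto P_c(rs\le c)$ is continuous, and it runs from $0$ to $1$. Choose $c$ where it equals $1/2$. By (a), $P_c\ne\mu\otimes\nu$.

**Part (c).** Let $m_n$ be the center of $X_n\sim N(0,I/n)$. By minimality,
$$
E\zeta(\|\Phi(X_n)-m_n\|)\le E\zeta(\|\Phi(X_n)-\Phi(0)\|)\to0 .
$$
Since $\zeta$ is nondecreasing and positive on $(0,\infty)$, it follows that $m_n\to\Phi(0)$. In particular, the total weight is nonzero for large $n$.

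By (5), the range of $r$ eventually contains any given compact subinterval of $(0,\sqrt2)$, and so does the range of $s$. By Theorem 3.1, $\varphi$ is analytic on $(0,2)$. By analytic continuation, one equation (3) holds on all of $(-\infty,\log2)$.

The translates $\psi(\cdot-t)$ converge locally uniformly to $A=\varphi(0)>0$ as $t\to\infty$. The constant $A$ must then solve (3), so $A_0=0$. Since $\psi$ is bounded at $-\infty$, we obtain
$$
\varphi(t)=A+Bt^\beta\quad\text{on }[0,2],\qquad\text{with }\beta>0 .
$$

Suppose that $B\ne0$, and fix a large $n$. Write $U=\Phi(X)-m_X$ and $V=\Phi(Y)-m_Y$. The centering equations are $A\,EU+B\,E[r^\beta U]=0$ and $A\,EV+B\,E[s^\beta V]=0$. Hence
$$
0=S_{\tilde Z}(0)=A\,EU\otimes EV+B\,E[r^\beta U]\otimes E[s^\beta V]=(A+A^2/B)\,EU\otimes EV .
$$
If $EU=0$, then $\mu$ and $a_X\mu$ have the same kernel mean. This gives $a_X=1$ a.e. and makes $r(X)$ constant, which is false. Likewise $EV\ne0$. So $B=-A$ and $\varphi(2)<0$, a contradiction. ∎

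### A.3. Proof of Theorem 4.1

The function $W\Delta f\Delta g$ changes sign under $\tau$, so (ii) implies (i). Now assume (i). The finite measure $Q=W\cdot(P\otimes P)$ is invariant under the exchange of the two observations.

**Step 1: the four marginals agree.** Let $N$ and $N'$ be the images of $Q$ under the projections to $(x,y)$ and to $(x,y')$. Expanding the product gives
$$
\tfrac12E[W\Delta f\Delta g]=\int f(x)g(y)\,d(N-N') \tag{6}
$$
for all bounded $f,g$. The left side is unchanged by adding constants to $f$ or $g$, so it vanishes on $\mathcal B_X\times\mathcal B_Y$. Hence $N=N'$. Exchanging the observations, we see that each of
$$
(x,y),\quad(x',y'),\quad(x,y'),\quad(x',y)
$$
has marginal $N$ under $Q$.

**Step 2: the weighted entropy is finite.** We have $N=\lambda P$ and $N'=G\,(\mu\otimes\nu)$, where
$$
\lambda(x,y)=\int W(x,y,x',y')\,dP(x',y'),\qquad G(X,Y')=E[W\mid X,Y'] . \tag{7}
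$$
By the Lebesgue decomposition, there is a Borel set $\Gamma$ on which $P=p\,(\mu\otimes\nu)$ with $0<p<\infty$, and off which $P$ and $\mu\otimes\nu$ are mutually singular. The measure $N=N'$ is absolutely continuous with respect to both, so $N(\Gamma^c)=0$.

On $\Gamma$ we have $\lambda p=G$ a.e. Both $\lambda$ and $G$ are positive and finite $N$-a.e. Therefore
$$
\int|\log p|\,dN\le\int\lambda|\log\lambda|\,dP+\int G|\log G|\,d(\mu\otimes\nu)\le\frac2e+2E[W\log^+W]<\infty. \tag{8}
$$
The second inequality uses $t|\log t|\le1/e+t\log^+t$ and the conditional Jensen inequality for the convex function $t\log^+t$.

**Step 3: the H-theorem.** Let $\Omega$ be the set where $W>0$ and all four pairs of Step 1 lie in $\Gamma$. It is $\tau$-invariant and carries $Q$. The measure $\Pi=(\mu\otimes\nu)\otimes(\mu\otimes\nu)$ is also $\tau$-invariant. On $\Omega$, the density of $Q$ with respect to $\Pi$ and its composition with $\tau$ are
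$$
\omega=W\,p(x,y)p(x',y'),\qquad \omega^\tau=W\,p(x,y')p(x',y).
$$
They are positive and have the same finite integral. By Step 1 and (8), the four terms below are integrable and their integrals cancel:
$$
\int_\Omega\omega\log\frac{\omega}{\omega^\tau}\,d\Pi=\int\big[\log p(x,y)+\log p(x',y')-\log p(x,y')-\log p(x',y)\big]\,dQ=0 .
$$
Thus $\omega\log(\omega/\omega^\tau)-\omega+\omega^\tau$ has integral zero. This function is nonnegative and vanishes only where $\omega=\omega^\tau$. So $Q$ is $\tau$-invariant, and dividing by $W$ gives (ii).

**Step 4: independence.** Independence clearly implies (ii). Conversely, assume (ii) and the positivity condition. Then $P\otimes P$ is $\tau$-invariant on $\{x\ne x',\,y\ne y'\}$. On $\{y=y'\}$, the map $\tau$ is the identity. On $\{x=x',\,y\ne y'\}$, it is the exchange of the two observations.

Hence $\tau$ preserves all of $P\otimes P$. So $(X,Y)$ has the law of $(X,Y')$, which is $\mu\otimes\nu$. ∎

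### A.4. Proof of Theorem 4.2

**The law.** Let $\mathcal Y=\mathbb Z/3\mathbb Z$ and $\mathcal X=\{x\in\mathbb Z^3:x_0+x_1+x_2=0\}$, with $|x|=\max_k|x_k|$. Let $\mu(x)\propto e^{-|x|}$. Define $P$, with first marginal $\mu$, by
$$
P(x,k)/P(x,k+1)=e^{x_k}.
$$
This is consistent because the coordinates sum to zero. The law is dependent, and $P(x,k)\ge\mu(x)e^{-|x|}/3$. Put
$$
\Lambda_k(x,x')=P(x,k)P(x',k+1)-P(x',k)P(x,k+1)=P(x,k)P(x',k+1)\big(1-e^{x'_k-x_k}\big).
$$
It has the sign of $x_k-x_k'$.

**Two random points.** We adapt the example of Puccetti, Rigo, Wang and Wang [21, Example 2.6] of two triples with equal marginals and different constant sums. Let $\Pr(M=3\cdot2^n)=2^{-n-1}$ for $n\ge0$, and let $\xi^0=(M,M,-2M)$. By an independent fair coin, let $\eta^0+(1,1,1)$ be either $(2M,3,-2M)$ or $(3,2M,-2M)$.

Both points lie in $\mathcal X$, and $\xi^0_k$ has the law of $\eta^0_k+1$ for each $k$. Add to each point an independent variable of law $\mu$, and call the results $\xi,\eta$. They have full support, $\xi_k$ has the law of $\eta_k+1$, and $E|\xi|^\gamma+E|\eta|^\gamma<\infty$ for $0\le\gamma<1$.

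**Three flows.** For each $k$, the array
$$
\pi_k^0(x,x')=\Pr(\xi=x)\Pr(\eta=x'\mid\eta_k=x_k-1)
$$
is a coupling of $\xi$ and $\eta$. It is positive exactly when $x_k-x_k'=1$.

Enumerate the pairs with $x_k-x_k'\ge2$ by $i=1,2,\dots$. Join the $i$th pair by a path along which the $k$th coordinate drops by one at each step. Choose $\delta_i>0$ that is at most $\Lambda_k(x,x')$ and at most $2^{-i-1}$ times the least value of $\pi^0_k$ on the path. Give the pair mass $\delta_i$, and subtract $\delta_i$ from each step of its path.

No step loses more than half its mass. The resulting summable array $\pi_k$ is positive exactly when $x_k>x_k'$. By telescoping, for bounded $f$,
$$
\sum_{x,x'}\pi_k(x,x')(f(x)-f(x'))=Ef(\xi)-Ef(\eta). \tag{9}
$$

**The weight.** If $\{y,y'\}=\{k,k+1\}$ and $x_k>x_k'$, put $W=\pi_k(x,x')/\Lambda_k(x,x')$. Extend this by symmetry in $x,x'$, and put $W=1$ in all remaining cases.

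Then $W>0$, and $W\le1$ unless $|x_k-x_k'|=1$. When $x_k-x_k'=1$, each of the four arrangements of $x,x',k,k+1$ contributes at most $\pi_k^0(x,x')/(1-e^{-1})$ to $EW$. There we also have $\log^+W\le\log(1/\Lambda_k)\le C(1+|x|+|x'|)$. Hence, for $0\le\gamma<1$,
$$
E[W(1+\log^+W)^\gamma]\le C'(1+E|\xi|^\gamma+E|\eta|^\gamma)<\infty .
$$
Finally, grouping the four arrangements and using (9),
$$
E[W\Delta f\Delta g]=2\,(Ef(\xi)-Ef(\eta))\sum_{k\in\mathbb Z/3\mathbb Z}(g(k)-g(k+1))=0 .\qquad∎
$$

### A.5. Proof of Theorem 4.3

We noted in Section 4 that independence gives $S_Z(0)=0$. Conversely, if $S_Z(0)=0$, pairing with $f\otimes g$ gives condition (i) of Theorem 4.1 for $W=\varphi(\|Z\|)$. Under (a), independence follows at once.

Under (b), $\|D_Y\|$ is bounded and $\varphi$ is positive near zero. So each $x\in\operatorname{supp}\mu$ has an open neighborhood $B_x$ with $W>0$ on $(B_x\times\mathcal Y)^2$. Apply condition (ii) to the event $\{X\in A,\ Y\in C,\ X'\in B_x\}$, where $A\subset B_x$. It gives
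$$
P(A\times C)=\mu(A)\,\nu_x(C),\qquad \nu_x(C):=P(B_x\times C)/\mu(B_x).
$$
If $x'\in B_x\cap\operatorname{supp}\mu$, then $A=B_x\cap B_{x'}$ has positive measure, so $\nu_x=\nu_{x'}$. Thus $x\mapsto\nu_x$ is locally constant on a connected set, and hence constant. Countably many $B_x$ cover the support, so $P$ is a product.

Now let $\zeta$ be convex. Then $\zeta'$ is nondecreasing, which gives (a) and $\zeta(t)/t\to b$. Using $\|Z-\Sigma\|\ge\big|\|\Sigma\|-\|Z\|\big|$ and dominated convergence,
$$
\liminf_{\|\Sigma\|\to\infty}J_Z(\Sigma)/\|\Sigma\|\ge b>0. \tag{10}
$$
So the continuous convex function $J_Z$ has a minimizer. Under dependence $S_Z(0)\ne0$, so zero is not one.

Under independence, the symmetry of $Z$ gives
$$
2J_Z(\Sigma)=E\big[\zeta(\|Z-\Sigma\|)+\zeta(\|Z+\Sigma\|)-2\zeta(\|Z\|)\big].
$$
The integrand is nonnegative and continuous in $Z$. For $\Sigma\ne0$, it is positive at $Z=0$. Zero is in the support of $Z$, because two observations fall in the same small neighborhood of a support point with positive probability. Hence $J_Z(\Sigma)>0=J_Z(0)$. ∎

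### A.6. Proof of Proposition 4.1

(a) Both observations are uncontaminated with probability $w=(1-\epsilon)^2>1/2$. Since $\zeta$ is $b$-Lipschitz, the contaminated objective is at least $wJ_Z(\Sigma)-(1-w)b\|\Sigma\|$. By (10), this is positive outside a ball that does not depend on $P_1$. The objective is zero at the origin, so all minimizers lie in that ball.

(b) Each summand of $\hat S$ has norm at most $b$. Replacing one observation therefore moves $\hat S$ by at most $4b/n$, and the contamination moves it by at most $4b\epsilon$.

A U-statistic of order two has variance at most $2/n$ times that of its kernel [24]. Applied coordinatewise to clean data, this gives $E\|\hat S-S_Z(0)\|\le b\sqrt{2/n}$. McDiarmid's bounded differences inequality [25] then yields
$$
\Pr\big(\|\hat S-S_Z(0)\|>b\sqrt{2/n}+t\big)\le e^{-nt^2/(8b^2)} .
$$
Both claims follow. ∎

### A.7. Proof of Theorem 5.1

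Let $\sigma=N-N'=\lambda P-G\,(\mu\otimes\nu)$, with the notation of (6) and (7). Here $\lambda,G\in[\theta,1]$. By (6), $\sigma$ has zero marginals and $\langle f,\Sigma^W_{XY}g\rangle=\int fg\,d\sigma$.

**Step 1: removing the kernels.** Define $\tilde V_\kappa$ like $V_\kappa$, but with the standard operators $\Sigma_{XX},\Sigma_{YY}$ as normalizers. We have
$$
\theta(\Sigma_{XX}+\kappa I)\preceq\Sigma^W_{XX}+\kappa I\preceq\Sigma_{XX}+\kappa I,
$$
and likewise for $Y$. The quantity $\operatorname{tr}(A^{-1}SB^{-1}S^*)$ is nonincreasing in each of the positive operators $A,B$. So the limit in the theorem exists in $[0,\infty]$, and
$$
\|\tilde V_\kappa\|\le\|V_\kappa\|\le\theta^{-1}\|\tilde V_\kappa\|. \tag{11}
$$

Take orthonormal eigenbases $(f_i)$ and $(g_j)$ of $\Sigma_{XX}$ and $\Sigma_{YY}$, with eigenvalues $\alpha_i,\beta_j$. Eigenfunctions with eigenvalue zero are a.s. constant and contribute nothing. For the others, the functions $\bar f_i=(f_i-Ef_i(X))/\sqrt{\alpha_i}$ form an orthonormal basis of the mean-zero part of $L^2(\mu)$, because $\mathcal B_X$ is dense. Define $\bar g_j$ likewise, and put $c_{ij}=\int\bar f_i\bar g_j\,d\sigma$. Then
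$$
\|\tilde V_\kappa\|^2=\sum_{i,j}\frac{\alpha_i\beta_j}{(\alpha_i+\kappa)(\beta_j+\kappa)}\,c_{ij}^2\ \uparrow\ \sum_{i,j}c_{ij}^2\qquad(\kappa\downarrow0).
$$

If $\sigma$ has a density $q\in L^2(\mu\otimes\nu)$, the last sum equals $\|q\|_2^2$. Conversely, suppose that the sum is finite, and put $q=\sum c_{ij}\bar f_i\bar g_j$. The measures $\sigma$ and $q\,(\mu\otimes\nu)$ agree on products of eigenfunctions and constants. Convergence in the RKHS is uniform, so they agree on $\mathcal B_X\times\mathcal B_Y$ and are equal.

Since $\lambda,G\in[\theta,1]$, the measure $\sigma$ has an $L^2$ density exactly when $\chi<\infty$. This settles the case $\chi=\infty$. By (11), it remains to prove, for $\chi<\infty$, that
$$
\tfrac1{14}\theta^5\chi\le\|q\|_2\le4\chi. \tag{12}
$$

**Step 2: the collision operator.** For a symmetric weight $w\le1$, put
$$
\mathcal C_wh(x,y)=\iint w\,\big[h(x,y)h(x',y')-h(x,y')h(x',y)\big]\,d\mu(x')\,d\nu(y').
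$$
Then $\mathcal C_Wp=q$, $\mathcal C_1p=p-1$ and $\mathcal C_W1=0$.

Let $0\le h\le M$ and $e=p-h$. Since $p$ integrates to one in each variable,
$$
|\mathcal C_wp-\mathcal C_wh|(x,y)\le|e(x,y)|+M\|e\|_1+\|e(x,\cdot)\|_1+M\|e(\cdot,y)\|_1 .
$$
Hence
$$
\|\mathcal C_wp-\mathcal C_wh\|_2\le2(1+M)\|p-h\|_2. \tag{13}
$$
Taking $h=1$ and $w=W$ gives the upper bound in (12).

**Step 3: entropy production.** Now take $h=G/\lambda\in[\theta,1/\theta]$, so that $p-h=q/\lambda$. By (13),
$$
\|\mathcal C_wp-\mathcal C_wh\|_2\le4\theta^{-2}\|q\|_2\quad(w=1\text{ or }W),\qquad\text{so}\qquad\|\mathcal C_Wh\|_2\le5\theta^{-2}\|q\|_2. \tag{14}
$$

Subtract from $\log h$ a function of $x$ and a function of $y$ so that the result, $\ell$, has mean zero in each variable. Put
$$
H=h(x,y)h(x',y')-h(x,y')h(x',y),\qquad L=\ell(x,y)+\ell(x',y')-\ell(x,y')-\ell(x',y).
$$
The four terms of $L$ are orthogonal in $L^2(\Pi)$, so $\|L\|_2=2\|\ell\|_2$.

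Also, $L$ is the difference of the logarithms of the two products in $H$. The mean value theorem gives $H=\vartheta L$ with $\vartheta\in[\theta^2,\theta^{-2}]$. Hence $HL\ge\theta^2\max(H^2,L^2)$. Symmetrizing over the two exchanges,
$$
\|\mathcal C_Wh\|_2\|\ell\|_2\ge\langle\mathcal C_Wh,\ell\rangle=\frac14\int WHL\,d\Pi\ge\frac{\theta^3}{4}\|H\|_2\|L\|_2=\frac{\theta^3}{2}\|H\|_2\|\ell\|_2 .
$$
With (14), this gives $\|H\|_2\le10\theta^{-5}\|q\|_2$. The bound also holds if $\ell=0$, since then $H=0$.

Finally, Jensen's inequality gives $\|\mathcal C_1h\|_2\le\|H\|_2$. By (14),
$$
\chi=\|\mathcal C_1p\|_2\le\|H\|_2+4\theta^{-2}\|q\|_2\le14\theta^{-5}\|q\|_2 .\qquad∎
$$

## Appendix B: Abbreviations and symbols

| Notation | Meaning |
|---|---|
| CCA, CCO, ME | Canonical correlation analysis, cross-covariance operator, mean element |
| HSIC, RKHS | Hilbert–Schmidt independence criterion, reproducing kernel Hilbert space |
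| $P,\mu,\nu$ | Joint law and its marginals |
| $\zeta,\varphi,b$ | Loss, weight function, supremum of $\zeta'$ |
| $J_Z,S_Z$ | Objective and estimating function |
| $r,s$ | Distances of the features from their centers |
| $\tilde Z,Z$ | Centered and pairwise feature tensors |
| $W,\tau$ | Symmetric weight, exchange of $y$ and $y'$ |
| $\chi^2$ | Mean square contingency |
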